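# A Square-Root Law for Local Steps in Heterogeneous Federated Learning: The Exact Threshold for Learning Confounding Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Crawshaw and Liu (2024) gave a federated data model whose *confounding* features cancel in the averaged gradient. A cubic convolutional network misses these features under global updates and learns them under purely local updates, at a noise level that each client can handle alone. We determine how much noise Local GD can handle under the best communication schedule. We consider $K$ confounding features, each held by $M$ clients with $n$ samples. The network is narrow, all sizes are subpolynomial in the dimension $d$, and the initialization scale is $d^{-\kappa}$ with $0<\kappa<1/2$. The answer is governed by
$$\lambda=n\cdot\mathrm{SNR}^3\sqrt{M(1-1/K)}.$$
For fixed $\lambda<2$, every synchronous schedule with polylogarithmic step sizes and polynomial training time leaves all local and averaged models at chance level, even if the schedule is chosen after seeing the data. For fixed $\lambda>2$, small steps and a geometrically shrinking communication period give every client a local model with vanishing test error. Thus $M$ clients are worth a factor of order $\sqrt M$. We also find the exact window of successful constant periods, which is nonempty precisely when $\lambda$ exceeds a constant $\lambda_*\approx2.216$.

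## 1. Introduction

In federated learning (FL), clients alternate between gradient steps on their own data and model averaging (McMahan et al., 2017). The number of steps between averages affects both the communication cost and the features that the network learns. Bao et al. (2024) demonstrated the second effect in a model where each group of clients sees its own feature with a positive sign and the other groups' features with a weak negative sign. These signals cancel under global updates, and gradient descent (GD) memorizes noise. A client training alone sees no cancellation and generalizes.

Their positive result under cancellation uses no communication. It therefore concerns data clean enough that the clients do not need each other. Their theorem on one-shot averaging removes the cancellation. When client signals do not conflict, known guarantees improve with the pooled number of samples that carry a feature (Huang et al., 2024; Li et al., 2026). This leads to our question: *when a feature cancels in the averaged gradient and is too weak for any single client, how much can local steps and communication achieve together?*

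The answer comes from a competition between two effects. Averaging cancels a confounding feature to first order in the length of a round, but a second-order gain survives. Noise memorization proceeds at first order and accelerates as rounds get longer. Short rounds therefore favor the noise, and so do long ones. We solve this trade-off exactly.

Our contributions hold in the regime of Parameter A in Section 4.

- **A lower bound for all schedules.** For fixed $\lambda<2$, no admissible choice of step sizes, communication times, stopping time or local fine-tuning beats random guessing (Theorem 1). The proof shows that samples are memorized in an order that the schedule cannot change.
- **A matching schedule.** For fixed $\lambda>2$, it suffices to take small steps and communicate after half the time that a client would currently need to memorize a typical sample (Theorem 2). The guarantee concerns the clients' final local models, as in Theorem 2 of Bao et al.
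- **The phase diagram for constant periods.** We give a closed-form boundary between success and failure (Theorem 3). Too few and too many local steps both fail.
- **A polynomial gap to both extremes.** For $M=n$ and fixed $K$, global updates, purely local updates and one-shot averaging fail once $\mathrm{SNR}^{-3}\gg n\sqrt{\log n}$ (Theorem 4). The optimal schedule tolerates $\mathrm{SNR}^{-3}$ of order $n^{3/2}$.

## 2. Related Work

**Optimization in Federated Learning.** Woodworth et al. (2020) and Patel et al. (2024) prove lower bounds on the optimization error of Local SGD. Wang & Joshi (2019) shorten the communication period during training to improve the error–runtime trade-off, and Xiao et al. (2026) choose it by optimal stopping. Here a shrinking period is optimal for test error even when communication is free.

**Generalization and Local Steps.** The second-order effect of local steps is known from the expansion of Reptile by Nichol et al. (2018). Collins et al. (2022) show that local steps on diverse clients recover a linear representation that distributed GD can miss. Gu et al. (2023) study a drift toward flat minima for homogeneous clients. Our contribution is the exact amount of second-order gain that can be collected before the training set is memorized.

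**Feature Learning.** The data model and network are those of Bao et al. (2024), the closest earlier work. The comparison of quadratic growth recursions follows Allen-Zhu & Li (2023) and Jelassi & Li (2022), and we use the signal–noise decomposition of Cao et al. (2022). Huang et al. (2024) establish benefits of collaboration in FedAvg. For ReLU networks under label heterogeneity, Jhunjhunwala et al. (2025) obtain an error bound that worsens with more local steps. Li et al. (2026) analyze decentralized ReLU networks with non-conflicting signals, giving a sufficient local-step budget and a lower bound at the pooled sample size. To our knowledge, no earlier work determines the threshold over all schedules, or its order, for features that cancel.

## 3. Problem Setup

### 3.1. Notations

All limits are as $d\to\infty$, and "with high probability" means with probability $1-o(1)$ over the training data and initialization. The notation $O^*(\cdot)$ hides factors $d^{o(1)}$. Logarithms are natural.

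### 3.2. Heterogeneous data distribution

We use Definition 3.1 of Bao et al. with every feature confounding. Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal, and let $H=I_d-\sum_kv_kv_k^\top$. There are $N=KM$ clients in $K$ groups of size $M$. Client $i$ belongs to group $k(i)$.

**Definition 3.1.** A sample from $\mathcal D_i$ has a uniform label $y\in\{\pm1\}$ and patches
$$\mathbf x=\big(\alpha yv_{k(i)},\,-\rho yv_1,\dots,-\rho yv_K,\,\xi\big),$$
where $\xi\sim\mathcal N(0,\sigma_\xi^2H)$ is independent of $y$.

Each client has $n$ independent samples. We index all $Nn$ samples by $p$ and write $i(p)$ for the owner of $p$. Put $s=\sigma_\xi\sqrt d$ and $\mathrm{SNR}=\alpha/s$.

### 3.3. Learner model and algorithms

The network is
$$F(W,\mathbf x)=\sum_{r=1}^m\sum_{l=1}^{K+2}\langle w_r,\mathbf x_l\rangle^3,$$
with independent initial weights $w_r^0\sim\mathcal N(0,\sigma_0^2I_d)$. Let $L_i$ be the average logistic loss on client $i$. The test error is $\mathrm{err}_i(W)=\mathbb P_{\mathcal D_i}\{yF(W,\mathbf x)\le0\}$.

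**Local GD.** In each round, all clients start from the server model and take steps $W_i\leftarrow W_i-\eta\nabla L_i(W_i)$. The server then averages the $N$ local models.

**Schedules.** A schedule specifies the number of steps in each round and the size of each step. These are common to all clients. It is *admissible* if every step size is at most $\log^{C_0}d$ and the step sizes sum to at most $d^{C_0}$, where $C_0\ge1$ is any fixed constant. The *duration* of a round is the sum of its step sizes.

Global updates correspond to one step per round, and purely local updates to a single round. Local fine-tuning is a last round of arbitrary duration.

## 4. Main Results

**Parameter A.** We assume the following throughout.

1. $\alpha=\Theta(1)$ and $K\rho^3=\alpha^3-\varepsilon$ with $0\le\varepsilon\le1/d$.
2. $\sigma_0=d^{-\kappa}$ for a fixed $\kappa\in(0,1/2)$.
3. $K\ge2$, and $N,n,m,s,1/s$ are at most $d^{o(1)}$.
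4. $K^2=o(M)$, $m\log^2m\le n$, and $\log(K\log(Nn))=o(\log m)$.

For example, $K$ may be fixed, with $m=\lceil\log d\rceil$ and $M=n=m^2$. Item 1 is the cancellation regime of Bao et al. Unlike them, we let the noise level vary, impose the size relations in item 4, and initialize at a scale larger than their $d^{-0.52}$.

Define
$$\lambda=n\,\mathrm{SNR}^3\sqrt{M(1-1/K)},\qquad T_*=\frac{2n}{3s^3\sigma_0\sqrt{2\log m}}.$$
The unit $T_*$ is the time scale on which an isolated client memorizes a typical sample. We say that a schedule **fails** if every local or server model $W$ that it computes satisfies $\mathrm{err}_i(W)=\frac12+o(1)$ for every $i$.

### 4.1. Below the threshold, every schedule fails

**Theorem 1.** *Suppose Parameter A holds and $\lambda\le\lambda_0$ for a constant $\lambda_0<2$. With high probability, all admissible schedules fail simultaneously, with a uniform $o(1)$ term.*

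In particular, the schedule may depend arbitrarily on the data and initialization.

### 4.2. Above the threshold, a shrinking period succeeds

**Theorem 2.** *Suppose Parameter A holds with fixed $\lambda>2$. Fix $U>\frac12\log\frac{\lambda^2}{\lambda^2-4}$ and use a constant step size $\eta\le(Nm\log d)^{-5}$. Run $\lfloor UN\rfloor$ rounds, with*
$$I_j=\Big\lceil\frac{T_*}{2\eta}e^{-j/N}\Big\rceil$$
*steps in round $j=0,1,\dots$. With high probability, the local models $W_i$ at the end of the last round satisfy:*

- *(Zero training error.) Each $W_i$ classifies all samples of client $i$ correctly.*
- *(Vanishing test error.) $\mathrm{err}_i(W_i)\le\exp(-d^\kappa)$ for every $i$.*

**Remark 4.1.** Local models are the appropriate output here. When $\varepsilon=0$, the feature contributions of any single model to the margins of the $K$ groups sum to zero. The noise contribution is symmetric, so some group has error at least $1/2$.

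### 4.3. The exact window for a constant number of local steps

Define $\varphi(x)=x(1-x+x\log x)$ for $0<x<1$, and $\varphi(x)=0$ for all other $x\in[0,\infty]$.

**Theorem 3.** *Suppose Parameter A holds with fixed $\lambda>0$. Use $I$ steps of size $\eta$ per round, where $\eta I/T_*\to x\in[0,\infty]$. With high probability:*

- *(Inside the window.) If $2\lambda^2\varphi(x)>1$ and $\eta\le(Nm\log d)^{-5}$, the conclusions of Theorem 2 hold after $\lfloor UN\rfloor$ rounds, for any fixed $U$ with $1/(2\lambda^2)<x^2U<\varphi(x)$.*
- *(Outside the window.) If $2\lambda^2\varphi(x)<1$, every such admissible schedule fails, even with local fine-tuning.*

The function $\varphi$ is unimodal on $(0,1)$. Its maximizer $x_*\approx0.285$ solves $1-x+2x\log x=0$. The window is therefore an interval, and it is nonempty exactly when
$$\lambda>\lambda_*=(x_*(1-x_*))^{-1/2}\approx2.216.$$
For $2<\lambda<\lambda_*$, the shrinking period succeeds and all constant periods fail.

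### 4.4. Global and purely local updates are far from optimal

**Theorem 4.** *Suppose Parameter A holds and*
$$\lambda^2=o\Big(\min\Big\{M,\frac{n}{K\log(Nn)}\Big\}\Big).\tag{1}$$
*With high probability, every admissible schedule of either of the following kinds fails:*

- *(Few rounds.) It has at most $N/(4\lambda^2)$ rounds.*
- *(Short rounds.) Every round except the last has duration at most $T_*/(4\lambda^2)$.*

The first kind includes purely local updates and one-shot averaging. The second includes global updates. Fine-tuning is allowed in both. For $M=n$ and fixed $K$, condition (1) reads $\mathrm{SNR}^{-3}\gg n\sqrt{\log n}$, whereas a fixed $\lambda$ corresponds to $\mathrm{SNR}^{-3}=\Theta(n^{3/2})$.

## 5. Analysis of Arbitrary Schedules

Set $g=\sigma_0\sqrt{2\log m}$, $b=s^3/n$ and $\mathbf u_p=y_p\xi_p/s$. For any model, define
$$\gamma_{rk}=\langle w_r,v_k\rangle/g,\qquad X_{rp}=\langle w_r,\mathbf u_p\rangle/g.$$
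Let $a_{ik}=\alpha^3\mathbb 1\{k=k(i)\}-\rho^3$ and $A_{ik}=a_{ik}/b$. Direct computation gives
$$\sum_iA_{ik}=\frac{M\varepsilon}b,\qquad \sum_iA_{ik}^2=(1+o(1))\lambda^2,\qquad |A_{ik}|\le\frac{\alpha^3}b\le\lambda\sqrt{\frac2M}.\tag{2}$$
The margin of a sample $p$ of client $i$ is
$$f_p=\mu_i+(sg)^3\sum_rX_{rp}^3,\qquad\text{where }\mu_i=g^3\sum_{r,k}a_{ik}\gamma_{rk}^3.$$
Write $\ell_p=2/(1+e^{f_p})$, evaluated at the owner's model, and let $\nu_i$ be the mean of $\ell_p$ over client $i$.

Every computed model has the form $Hw_r=Hw_r^0+g\sum_pc_{rp}\mathbf u_p$ with $c_{rp}\ge0$. Put $Z_{rp}=X^0_{rp}+c_{rp}$. With $h=\eta/T_*=O^*(d^{-\kappa})$, a step on client $i$ is exactly
$$\gamma_{rk}\leftarrow\gamma_{rk}+h\nu_iA_{ik}\gamma_{rk}^2,\qquad Z_{rp}\leftarrow Z_{rp}+h\ell_pX_{rp}^2\,\mathbb 1\{i(p)=i\}.\tag{3}$$

We use three scales:
$$D=d^{\kappa/2},\qquad \zeta=d^{-\min\{\kappa,1-2\kappa\}/2},\qquad\delta=\sqrt\zeta.$$
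Let $z_p=\max_rX^0_{rp}$, and let $Z_p$ denote $Z_{rp}$ for the neuron attaining this initial maximum. Sample $p$ is *active* until $Z_p$ first reaches $D$ in its owner's model, and is inactive from then on.

The run is *small* up to a given moment if all earlier models satisfy $\max_{r,k}|\gamma_{rk}|\le D$. If that moment lies inside a round, we treat it as the end of the last round.

For round $j$, define the following sums over its steps:
$$t_{pj}=\sum h\,\mathbb 1\{p\text{ is active}\},\qquad\theta_{pj}=\sum h\ell_p,\qquad\bar\theta_{ij}=\sum h\nu_i.$$
All lemmas below hold on the event of Lemma A.1, which does not involve the schedule. The error terms in this section are uniform over admissible schedules.

**Lemma 5.1** (The order of memorization is fixed). *While the run is small, the set of active samples always has the form $\{p:z_p\le z\}$.*

The $z_p$ are exchangeable, so every such set is nearly balanced among the groups. No schedule can break the cancellation by having one group memorize first.

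**Lemma 5.2** (Memorization budget). *While the run is small, every sample satisfies $\sum_j|\theta_{pj}-t_{pj}|=O^*(\zeta)$ and*
$$t_{pj}\le1+o(1),\qquad\sum_jt_{pj}\le(1+o(1))N,\qquad\sum_jt_{pj}^2\le(1+o(1))\frac N8.$$

**Lemma 5.3** (One round of feature learning). *While the run is small, round $j$ takes a server coordinate $\gamma=\gamma_{rk}$ to $\gamma/(1-A_{ik}\theta_i'\gamma)$ on client $i$. Here $\theta'_i=(1+O^*(\zeta))\bar\theta_{ij}$, and the denominator is positive. The new server value is*
$$\gamma^+=\gamma+P_j\gamma^2+\frac{\gamma^3}N\sum_i\frac{(A_{ik}\theta_i')^2}{1-A_{ik}\theta_i'\gamma}.\tag{4}$$
*With $\Delta=3\lambda\sqrt{K\log(Nn)/n}$, the coefficients satisfy*
$$|P_j|\le2\Delta/N+O^*(\zeta),\qquad\sum_j|P_j|\le2\Delta+O^*(\zeta).$$

For bounded $\gamma$, a round with $\bar\theta_{ij}\approx t$ lowers $\gamma^{-2}$ by about $2\lambda^2t^2/N$. The largest coordinate starts near $1$, and Lemma 5.2 allows a total decrease of about $\lambda^2/4$. The next lemma makes this precise.

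**Lemma 5.4** (Failure criterion). *Assume (1) and fix $c\in(0,1)$. An admissible schedule fails if, for as long as the run is small, $2\lambda^2\sum_jt_{pj}^2\le(1-c)N$ for every $p$.*

## 6. Analysis of Successful Schedules

Both positive results follow from one statement.

**Proposition 6.1.** *Fix $\lambda$, $U$ and a positive Lipschitz function $\tau$ on $[0,U]$ with $2\lambda^2\int_0^U\tau^2>1$. Suppose that*
$$Y'=\frac{\tau Y^2}{1-\tau Y},\qquad Y(0)=1\tag{5}$$
*has a solution on $[0,U]$ with $\tau Y<1$. Run $\lfloor UN\rfloor$ rounds with step size $\eta\le(Nm\log d)^{-5}$. Let round $j$ have duration $\tau_jT_*$, where $\tau_j=\tau(j/N)+o(1)$ uniformly. Then the conclusions of Theorem 2 hold.*

The following lemmas assume these hypotheses. Put $\Lambda=(Nm\log d)^2$. A sample is *typical* if $z_p\le1+2\iota$, where $\iota=o(1)$ is defined in Appendix A.

**Lemma 6.2** (Stability). *All models satisfy $|g\gamma_{rk}|\le\Lambda$, and no $\gamma_{rk}$ changes sign. Every sample has $\theta_{pj}\le\tau_j+O^*(\zeta)$. Every typical sample has $f_p=\mu_{i(p)}+O^*(\zeta)$ throughout.*

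Call $\gamma_{rk}$ *helpful* to client $i$ if $A_{ik}\gamma_{rk}>0$, and *harmful* otherwise. This depends only on the client's group. A group *escapes* in a round if one of its clients ends the round with a helpful coordinate of magnitude at least $D$.

**Lemma 6.3** (Escape is permanent).

- *If a group escapes in round $j-1$, it escapes in round $j$. All its clients then have $\bar\theta_{ij}=O^*(\zeta)$ and end round $j$ with $\mu_i\ge\frac\kappa3\log d$.*
- *If a group does not escape in round $j$, its clients have $\bar\theta_{ij}=(1+o(1/K))\tau_j$.*

**Lemma 6.4** (All groups escape). *Every group escapes before the last round.*

The second-order term in (4) causes the first escape. That group then stops opposing the other features, which grow at first order and escape within $o(N)$ further rounds.

## 7. Discussion

In this regime, communication extends the benefit of local steps found by Bao et al. to data on which purely local training fails. The critical value of $\mathrm{SNR}^{-3}$ is $\frac12n\sqrt{M(1-1/K)}$, well below the pooled count $nM$. The window in Theorem 3 resembles the rise and fall of accuracy in their Table 2, although our theorems do not cover those experiments.

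The lower bound concerns synchronous, full-batch Local GD with uniform averaging. It is not an information-theoretic bound. The condition $\kappa<1/2$ keeps a memorized sample from disturbing the others, and the threshold for smaller initialization remains open.

## A. Preliminaries

### A.1. Random initialization

We use the following inequality of Hoeffding (1963). Take $l$ values in an interval of length $R$, drawn independently or without replacement from a finite population. Their sum deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/(lR^2)}$.

Let $\iota=\sqrt{\log(K\log(Nn))/\log m}$. By Parameter A, $\iota\to0$, and both $m^\iota$ and $n$ exceed every fixed power of $K\log(Nn)$.

**Lemma A.1.** *With high probability:*

1. *$\langle\mathbf u_p,\mathbf u_q\rangle=\mathbb 1\{p=q\}+O^*(d^{-1/2})$, $|X^0_{rp}|\le\log d$, and $\|w_r^0\|\le2\sigma_0\sqrt d$. The distance from $w_1^0$ to the span of all $v_k$, all $\xi_p$ and $w_2^0,\dots,w_m^0$ is at least $\sigma_0\sqrt d/2$.*
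2. *Uniformly in $k$, both $\max_r\gamma^0_{rk}$ and $\max_r|\gamma^0_{rk}|$ are $1+o(1)$. Every $z_p$ is at least $1-2\iota$. On every client, the fraction of atypical samples is $o(1/K)$.*
3. *Any two of the numbers $X^0_{rp}$ differ by at least $\zeta^{1/4}$, and no $\gamma^0_{rk}$ is zero.*
4. *For all $k$ and $z$, $\ \frac1n\big|\sum_{p:z_p\le z}A_{i(p)k}\big|\le\Delta$.*

*Proof.* Item 1 follows from Gaussian and chi-squared concentration and a union bound over $d^{o(1)}$ events. The span in question has dimension $d^{o(1)}$ and is independent of $w_1^0$.

For item 2, a standard Gaussian $G$ satisfies, for large $d$,
$$\mathbb P\{G>(1-\iota)\sqrt{2\log m}\}\ge m^{-1+\iota},\qquad \mathbb P\{|G|>(1+\iota)\sqrt{2\log m}\}\le2m^{-1-2\iota}.$$
Given the data, the neurons are independent. Each lower bound on a maximum therefore fails with probability at most $e^{-m^\iota}$, and each upper bound on $\max_r|\gamma_{rk}^0|$ with probability at most $2m^{-2\iota}$. Union bounds prove the first two claims.

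Next condition on $W^0$. With high probability, $\|Hw_r^0\|=(1+O^*(d^{-1/2}))\sigma_0\sqrt d$ for all $r$. The samples are then independently atypical with probability at most $2m^{-2\iota}$. By Hoeffding's inequality, with high probability every client has atypical fraction at most $2m^{-2\iota}+n^{-1/4}=o(1/K)$.

For item 3, condition on data satisfying item 1. Each difference is Gaussian with variance at least $1/(2\log m)$, so the total failure probability is $O^*(\zeta^{1/4})$.

For item 4, the $z_p$ are i.i.d. and continuous given $W^0$, so their order is uniformly random. Apply Hoeffding's inequality to each $k$ and each initial segment, with $R=\alpha^3/b$ and $t=2R\sqrt{Nn\log(Nn)}$. The total failure probability is at most $2K(Nn)^{-7}$. By (2), the mean is at most $nM\varepsilon/b$, and $t+nM\varepsilon/b\le n\Delta$. ∎

### A.2. Decoupling the samples

**Lemma A.2.** *Suppose all models before some moment satisfy $|g\gamma_{rk}|\le\Lambda=(Nm\log d)^2$. Then, up to and including that moment,*
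$$c_{rp}=O^*(d^\kappa),\qquad X_{rp}=Z_{rp}+O^*(\zeta),\qquad f_p\ge\mu_{i(p)}-O^*(\zeta).$$
*Moreover, $-\log d\le Z_{rp}\le Z_p$ for all $r$ and $p$.*

The hypothesis holds whenever the run is small.

*Proof.* Put $L=2\alpha(mK)^{1/3}\Lambda+\log d$, so that $|\mu_i|\le L^3/8$. Let $B_0=L/(sg)$ and $\bar h=(\log^{C_0}d)/T_*$. We show inductively that
$$Z_{rp}\le B_0+8\bar hB_0^2+1=O^*(d^\kappa).$$
This bound and Lemma A.1(1) give $|X_{rp}-Z_{rp}|=O^*(d^{\kappa-1/2})=O^*(\zeta)$. Since $Z_{rp}\ge X_{rp}^0\ge-\log d$, they also give the bound on $f_p$.

A step from $Z_{rp}\le B_0$ adds at most $8\bar hB_0^2$. If $Z_{rp}>B_0$, then $V=sgX_{rp}\ge0.9L$ and $f_p\ge V^3/2$. The step then adds at most
$$2h(sg)^{-2}V^2e^{-V^3/2}=h\,d^{-\omega(1)}.$$
By admissibility, these latter increments total less than $1$. Averaging cannot increase the maximum, so the induction closes.

Since $Z_p\ge1/2$, a local step and a full round act on $Z_p$ by
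$$Z_p\leftarrow Z_p+(1+O^*(\zeta))h\ell_pZ_p^2,\qquad Z_p^+=Z_p+\frac{Z_p^{\rm end}-Z_p}N.\tag{6}$$
In the second formula, $Z_p$ and $Z_p^+$ are consecutive server values, and $Z_p^{\rm end}$ is the owner's value before averaging.

We next prove a **comparison principle**: the inequality $Z_{rq}\le Z_p/(1+\delta)$, with each side evaluated at its owner, is preserved by any step with $\ell_q\le(1+O^*(\zeta))\ell_p$.

Let $e_0=O^*(\zeta)$ bound all $|X-Z|$. The map $z\mapsto z+h\ell_q(|z|+e_0)^2$ is increasing on $[-\log d,\infty)$. Hence the new $Z_{rq}$ is at most
$$\frac{Z_p}{1+\delta}+(1+O^*(\zeta))\frac{h\ell_pZ_p^2}{(1+\delta)^2}.$$
By (6) and $O^*(\zeta)=o(\delta)$, this is at most the new $Z_p/(1+\delta)$. An inequality that holds throughout a round also survives averaging, by linearity.

By Lemma A.1(1,3), the inequality holds initially whenever $X^0_{rq}<z_p$. Taking $q=p$ proves $Z_{rp}\le Z_p$. ∎

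## B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 5.1

If $p$ is active and the run is small, Lemma A.2 gives $|f_p|=O^*(g^3D^3)$. Thus $\ell_p=1+O^*(\zeta)$.

Suppose $z_q<z_p$. The comparison principle preserves $Z_q\le Z_p/(1+\delta)$ through every step at which both samples are active. So $q$ cannot become inactive before $p$. ∎

### B.2. Proof of Lemma 5.2

Fix $p$, and let $Z$ be the server value of $Z_p$ at the start of round $j$. At an active step, $hZ_p=O^*(\zeta)$, so (6) lowers $1/Z_p$ by $(1+O^*(\zeta))h$. Put $\chi=(1-\delta)t_{pj}Z$. Then $0<1/Z^{\rm end}\le(1-\chi)/Z$, which gives
$$\chi<1,\qquad Z^+\ge Z\Big(1+\frac{\chi}{N(1-\chi)}\Big).\tag{7}$$
Since $Z\ge z_p\ge1-o(1)$, we obtain $t_{pj}\le1+o(1)$.

Because $Z^+\le Z^{\rm end}$,
$$\frac1Z-\frac1{Z^+}=\frac{Z^{\rm end}-Z}{NZZ^+}\ge\frac1N\Big(\frac1Z-\frac1{Z^{\rm end}}\Big).\tag{8}$$
The right side is at least $(1-\delta)t_{pj}/N$. Telescoping bounds $\sum_jt_{pj}$.

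For the squares, apply $1-(1+a)^{-2}\ge2a/(1+2a)$, valid for $a\ge0$, to (7):
$$1-\Big(\frac Z{Z^+}\Big)^2\ge\frac{2\chi}{N(1-\chi)+2\chi}\ge\frac{\chi^2}{N/8+1}.$$
The last step uses $\chi(1-\chi)\le1/4$. Dividing by $Z^2$ and telescoping gives
$$(1-\delta)^2\sum_jt_{pj}^2\le\frac{N/8+1}{z_p^2}.$$

It remains to compare $\theta_{pj}$ with $t_{pj}$. Active steps contribute $O^*(\zeta)\sum_jt_{pj}=O^*(\zeta)$ to the total difference. At any step, $hZ_p=O^*(1)$, so $h\ell_p$ is at most $O^*(1)$ times the decrease in $1/Z_p$. The rest of the round in which $Z_p$ reaches $D$ therefore contributes $O^*(1/D)$. Afterwards the server value is at least $D/N$. By (8), all later rounds contribute $O^*(N^2/D)=O^*(\zeta)$. ∎

### B.3. Proof of Lemma 5.3

By (3), a step subtracts $h\nu_iA_{ik}/(1+h\nu_iA_{ik}\gamma)$ from the local value of $1/\gamma$. While the run is small, this denominator is $1+O^*(\zeta)$, so the sign of $\gamma$ is preserved. Summing over the round gives the local formula. The identity $\frac1{1-a}=1+a+\frac{a^2}{1-a}$ then gives (4), with $P_j=\frac1N\sum_iA_{ik}\theta_i'$.

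By Lemma 5.2, up to errors whose absolute values sum over $j$ to $O^*(\zeta)$,
$$P_j=\frac1N\sum_{\text{steps of round }j}h\cdot\frac1n\sum_{p\text{ active}}A_{i(p)k}.$$
Let $p_*$ minimize $z_p$. By Lemma 5.1, the inner sum is empty unless $p_*$ is active. Lemmas 5.1 and A.1(4) therefore bound the expression in absolute value by $\Delta t_{p_*j}/N$. Apply Lemma 5.2 to $p_*$. ∎

### B.4. Proof of Lemma 5.4

**The features stay bounded.** By (1) and (2), $\max|A_{ik}|=o(1)$ and $\Delta=o(1)$. We show inductively that server coordinates have magnitude at most $2/\sqrt c$, and local coordinates at most $4/\sqrt c$.

Under this hypothesis the run is small, and $\bar\theta_{ij}\le2$. All denominators in Lemma 5.3 are then $1+o(1)$, which proves the local bound.

For the server bound, put $\hat\gamma=\max\{1,|\gamma|\}$ and $Q_j=\frac1N\sum_iA_{ik}^2\bar\theta_{ij}^2$. Equation (4) gives
$$\hat\gamma^+\le\hat\gamma\big(1+|P_j|\hat\gamma+(1+o(1))Q_j\hat\gamma^2\big).$$
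Using $(1+a)^{-2}\ge1-2a$, we obtain
$$(\hat\gamma^+)^{-2}\ge\hat\gamma^{-2}-2|P_j|-(2+o(1))Q_j.$$
By Jensen's inequality, $\bar\theta_{ij}^2$ is at most the mean of $\theta_{pj}^2$ over client $i$. Thus (2) and Lemma 5.2 yield
$$2\sum_jQ_j\le(1+o(1))\frac{2\lambda^2}N\max_p\sum_jt_{pj}^2+O^*(\zeta)\le1-c+o(1).$$
Initially $\hat\gamma=1+o(1)$, and $\sum_j|P_j|=o(1)$. Hence $\hat\gamma^{-2}\ge c-o(1)$, which closes the induction.

**Bounded features give chance-level error.** Since $\sum_k|a_{ik}|\le2\alpha^3$, every model has $|\mu_i|=O(\alpha^3mg^3)$ for all $i$. Its test margin is $\mu_i+S$, where $S=\sum_r\langle w_r,y\xi\rangle^3$ is symmetric.

Training changes the weights only within the span of the features and training noise. By Lemma A.1(1), $Hw_1$ is therefore at distance at least $\sigma_0\sqrt d/2$ from the span of $Hw_2,\dots,Hw_m$. Given the other $m-1$ inner products, $\langle w_1,y\xi\rangle$ is Gaussian with standard deviation at least $s\sigma_0/2$.

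For any $a$, the set $\{z:|z^3+a|\le t\}$ has length at most $2t^{1/3}$. It follows that
$$\big|\mathrm{err}_i(W)-\tfrac12\big|\le\mathbb P\{|S|\le|\mu_i|\}=O\big(\mathrm{SNR}\cdot m^{1/3}\sqrt{\log m}\big).$$
This is $o(1)$, because (1) gives $\mathrm{SNR}^3=o(1/n)$ and $m\log^2m\le n$. ∎

### B.5. Proofs of Theorems 1 and 4

Condition (1) holds whenever $\lambda$ is bounded. In Theorem 1, Lemma 5.2 gives $2\lambda^2\sum_jt_{pj}^2\le(\lambda_0^2/4+o(1))N$, so Lemma 5.4 applies.

For Theorem 4, a schedule with $R$ rounds has $\sum_jt_{pj}^2\le(1+o(1))R$. If all rounds but the last have duration at most $\tau T_*$, then
$$\sum_jt_{pj}^2\le(1+o(1))(\tau N+1).\tag{9}$$
Since $\lambda^2=o(N)$, both cases give $2\lambda^2\sum_jt_{pj}^2\le(\frac12+o(1))N$. Apply Lemma 5.4. ∎

## C. Proofs of the Upper Bounds

Here $\lambda$ is fixed, so $\alpha^3/b=\Theta(M^{-1/2})$ and $\Delta=o(1)$. Also $\tau_j=\Theta(1)$ and $|a_{ik}|\ge\rho^3=\Theta(1/K)$. The total duration is $O(NT_*)\le d$, so the schedule is admissible.

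### C.1. Proof of Lemma 6.2

**Features.** Let $\Gamma$ be the vector of all $g\gamma_{rk}$, and put $E=\|\Gamma\|_2^2$. Suppose $\|\Gamma\|_\infty\le\Lambda$ so far. A local step has increment $J_{rk}=\frac32\eta\nu_ia_{ik}\Gamma_{rk}^2$. Since $\eta\Lambda^2=o(1)$, this is both $o(1)$ and $o(|\Gamma_{rk}|)$. In particular, signs are preserved.

Each coordinate is monotone within a round, so the sum of $\|J\|_1$ over a round is at most $mK(\Lambda+1)$. A step increases $E$ by $3\eta\nu_i\mu_i+\|J\|_2^2$, and $\|J\|_2^2\le\|J\|_1$. We bound the first term in two cases.

- If $\mu_i\le\log^3d$, then $\mu_i\le\alpha^3E^{3/2}$ implies $\mu_i\le\alpha^2E\log d$. Since $\|J\|_1\ge\frac32\eta\nu_i\rho^3E$, the term is at most $O(K\log d)\|J\|_1$.
- If $\mu_i>\log^3d$, Lemma A.2 gives $\nu_i\le2e^{1-\mu_i}$. These steps contribute $o(1)$ over the whole run.

Initially $E=o(1)$, and by convexity averaging cannot increase its maximum. Over $O(N)$ rounds, we get $E=O(NmK^2\Lambda\log d)=o(\Lambda^2)$. This closes the induction.

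We record two consequences. The margin $\mu_i$ is nondecreasing within a round. Also, each step changes $1/|\gamma_{rk}|$ by
$$\mp(1+o(1))h\nu_i|A_{ik}|,\tag{10}$$
with the minus sign for helpful coordinates and the plus sign for harmful ones.

**Noise.** By (10), once the sum of $h\nu_i$ within a round exceeds $O^*(1/D)$, all harmful coordinates have magnitude at most $D$. Since $\ell_p\le n\nu_i$, the steps until then contribute $O^*(\zeta)$ to $\theta_{pj}$. Afterwards $\mu_i\ge-O^*(\zeta)$, so $\ell_p\le1+O^*(\zeta)$. This proves the bound on $\theta_{pj}$.

By (6), the local value of $1/Z_p$ therefore falls by at most $\tau'_j=\tau(j/N)+o(1)$ in round $j$. Whenever $\tau_j'Z_p<1$, the server values satisfy
$$Z_p^+\le Z_p+\frac1N\cdot\frac{\tau_j'Z_p^2}{1-\tau_j'Z_p}.$$
The right side increases with $Z_p$. It is an Euler step for (5) with error $o(1/N)$, and the vector field is Lipschitz near the graph of $Y$. A typical sample starts at $z_p\le1+o(1)$, so the discrete Gronwall inequality gives $Z_p\le Y(j/N)+o(1)$ at the start of round $j$.

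Since $\max\tau Y<1$, the local values of $Z_p$ are also $O(1)$. Lemma A.2 now gives $f_p=\mu_{i(p)}+O^*(\zeta)$. ∎

### C.2. Proof of Lemma 6.3

Suppose a group escapes in round $j-1$. Signs agree across clients, so the server has a coordinate of magnitude at least $D/N$ that is helpful to the whole group. Its reciprocal magnitude stays positive in round $j$. By (10), every client of the group has $\bar\theta_{ij}=O^*(1/D)$.

At least half of each client's samples are typical, and $\mu_i$ is nondecreasing. Hence
$$\bar\theta_{ij}\ge\frac{\tau_j}{1+\exp(\mu_i^{\rm end}+1)}.$$
Together these bounds give $\mu_i^{\rm end}\ge(\kappa/2-o(1))\log d$. If all helpful coordinates had magnitude below $D$, we would have $\mu_i\le O^*(g^3D^3)=O^*(\zeta)$. So the group escapes again.

If a group does not escape in round $j$, then $\mu_i\le O^*(\zeta)$ throughout that round. Its typical samples have $\ell_p\ge1-O^*(\zeta)$, so Lemma A.1(2) gives $\bar\theta_{ij}\ge(1-o(1/K))\tau_j$. Lemma 6.2 gives the matching upper bound. ∎

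### C.3. Proof of Lemma 6.4

Let $\gamma_k$ be the server value of $\gamma_{rk}$ for the neuron maximizing $\gamma_{rk}^0$. It starts at $1+o(1)$ and is helpful to group $k$, whose clients have $A_{ik}=\Theta(M^{-1/2})$. If group $k$ does not escape in a round, (10) and Lemma 6.3 show that
$$\gamma_k=O(\sqrt M)\quad\text{at the start of that round.}\tag{11}$$

**The first escape.** Every coordinate is helpful to some group. Helpful coordinates grow in magnitude during local training, and harmful ones shrink. The run is therefore small through all rounds before the first escape.

In those rounds, Lemmas 5.3 and 6.3 give
$$P_j=o(1/N),\qquad\sum_i(A_{ik}\theta_i')^2=(1+o(1))\lambda^2\tau_j^2.$$
By (11), the denominators in (4) are bounded above by a constant. Inductively, for a constant $c_1>0$ and all $k$,
$$\gamma_k\ge\tfrac12,\qquad\gamma_k^+\ge\gamma_k+c_1\gamma_k^3/N.\tag{12}$$

Choose $U_0<U$ with $2\lambda^2\int_0^{U_0}\tau^2=1$, and put $U_1=(U_0+U)/2$. Suppose no group escapes in the first $\lfloor U_1N\rfloor$ rounds. Fix a large constant $B$.

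While $\gamma_1\le B$, the denominators in (4) are $1+o(1)$, so $\gamma_1^{-2}$ falls by $(2\lambda^2\tau_j^2+o(1))/N$ per round. By the choice of $U_0$, the value $\gamma_1$ exceeds $B$ within $\lceil U_0N\rceil$ rounds.

After that, (11) and (12) lower $1/\gamma_1$ by at least $c_1B/(2N)$ per round. This can last at most $2N/(c_1B^2)$ rounds. Taking $2/(c_1B^2)<U_1-U_0$ gives a contradiction. Thus the first escape occurs in a round $j_0\le U_1N$, at whose start $1/\gamma_k\le2$ for all $k$.

**The remaining groups.** Fix a group $k$ that has not escaped. There are at most $K$ rounds in which some group escapes for the first time. By (10), each raises every local value of $1/\gamma_k$ by at most $O(M^{-1/2})$, and the same bound then holds at the server. The total increase is $O(K/\sqrt M)=o(1)$.

Consider any other round $j>j_0$ before group $k$ escapes. At most $K-1$ groups, including $k$, have not yet escaped. Equation (3) shows that client $i$ ends the round with value at least $\gamma_k+A_{ik}\bar\theta_{ij}\gamma_k^2$, for either sign of $A_{ik}$. By Lemma 6.3,
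$$\frac1N\sum_iA_{ik}\bar\theta_{ij}\ge\frac{\tau_j}{Kb}\Big(\alpha^3-(K-1)\rho^3-o(\alpha^3/K)\Big)-O^*(\zeta)=\Omega\Big(\frac1{K^2\sqrt M}\Big).$$
With (11), this lowers $1/\gamma_k$ by $\Omega(1/(K^2\sqrt M))$. Group $k$ therefore escapes within $O(K^2\sqrt M)=o(N)$ rounds of $j_0$. The bound is uniform in $k$, and $U_1<U$. ∎

### C.4. Proofs of Proposition 6.1 and Theorem 2

By Lemmas 6.3 and 6.4, every final local model has $\mu_i\ge\frac\kappa3\log d$. Lemma A.2 then gives $f_p>0$ for all its training samples.

The same lemma gives $\|Hw_r\|\le2\sigma_0\sqrt d+O^*(1)$. For fresh noise, $\langle w_r,\xi\rangle$ is thus a centered Gaussian with standard deviation $O^*(d^{-\kappa})$. A test error requires $|\langle w_r,\xi\rangle|\ge m^{-1/3}$ for some $r$. This has probability at most $2m\exp(-d^{2\kappa-o(1)})\le\exp(-d^\kappa)$, which proves the proposition.

For Theorem 2, take $\tau(u)=e^{-u}/2$. Then $Y(u)=e^u$ solves (5) with $\tau Y=1/2$, and
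$$2\lambda^2\int_0^U\tau^2=\frac{\lambda^2}4(1-e^{-2U})>1.$$
Rounding $I_j$ changes $\tau_j$ by at most $h=o(1)$. ∎

## D. Proof of Theorem 3

For $0<\chi\le1$, define
$$G(\chi)=\int_\chi^1\frac{1-z}{z^2}\,dz=\frac1\chi-1+\log\chi,$$
so that $\varphi(\chi)=\chi^2G(\chi)$.

**Inside the window.** Take $\tau\equiv x$ in (5). Then $\frac{d}{du}G(xY(u))=-1$, so the solution exists with $xY<1$ for all $u<G(x)$. The conditions on $U$ say that $U<G(x)$ and $2\lambda^2x^2U>1$. Proposition 6.1 applies.

**Outside the window.** By Lemma 5.4, it suffices to prove $\sum_jt_{pj}^2\le(\varphi(x)+o(1))N$ while the run is small. For $x=0$, this follows from (9).

For $x>0$, call a round *full* if it is not the last round and $p$ is active at all its steps. Other rounds contribute $O(1)$ to the sum. If $x>1$, Lemma 5.2 rules out full rounds.

Now let $0<x\le1$, and put $\chi=(1-\delta)(\eta I/T_*)Z_p$, evaluated at the server. Initially $\chi\ge x-o(1)$. By (7), every full round has
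$$\chi<1,\qquad\chi^+\ge\chi+\frac{\chi^2}{N(1-\chi)}.$$
Extend $G$ by zero beyond $1$, and fix $\beta\in(0,1/2)$.

A full round starting with $\chi\le1-\beta$ lowers $G$ by at least $1/N-O(N^{-2})$, where the constant depends on $x$ and $\beta$. There are at most $(G(x)+o(1))N$ such rounds. A full round starting with $\chi>1-\beta$ raises $\chi$ by at least $1/(2N)$, so there are at most $2\beta N+1$ of those.

Each full round has $t_{pj}=x+o(1)$. Hence
$$\sum_jt_{pj}^2\le\big(\varphi(x)+2\beta+o(1)\big)N.$$
Since $\beta$ is arbitrary, the claim follows. ∎
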